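# REPLACING A CONVEX ORACLE BY UPPER AND LOWER MODELS AT A LOGARITHMIC LOSS OF ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to an inexact oracle are needed before a lower and an upper model of a convex function can answer in its place. The function is Lipschitz on $\mathbb R^n$ with a known constant, the oracle has accuracy $\varepsilon$, and $N$ is the size of the smallest models that are $\varepsilon$-accurate on a given compact convex set $X$. Along any sequence of trial points in $X$, however long, we keep the gap between the two models at $O(\varepsilon\log n)$ with $N^{2+\eta}\,\mathrm{poly}(n,\log(1/\varepsilon))$ calls in total, for any fixed $\eta>0$. This bound counts oracle calls only. For the lower model, compared with its own smallest size, both features are nearly optimal, even for randomized methods and exact oracles: (i) a loss of $o(\log n/\log\log n)$ forces superpolynomially many calls; (ii) the exponent 2 cannot be reduced at any loss polylogarithmic in $n$. For simple $X$ and any fixed $\delta>0$, a loss of $O((n\log(1/\varepsilon))^\delta)$ is attainable with a randomized polynomial-time construction.

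**Key words.** nonsmooth optimization, bundle methods, upper models, inexact oracles, oracle complexity, polyhedral approximation

**AMS subject classifications.** 90C25, 90C60, 52A27, 68Q32

## 1. Introduction.

Consider the problem

$$\min\Big\{f^0(x)+\sum_{i\in\mathcal I}f^i(x)\ :\ x\in X\Big\},\tag{1.1}$$

where $X\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. The term $f^0$ is known explicitly. Every other *component* is convex, Lipschitz, and accessible only through a costly oracle; in Lagrangian or Benders decomposition, a call means solving a subproblem. The same components are often met many times. For instance, $f^0$ may change from one solve to the next with the right-hand side of the coupling constraints, or it may encode integrality, so that the iterates jump around $X$.

Incremental and inexact bundle methods [10, 11] try to reduce the oracle cost. Van Ackooij and Frangioni [19] pair the cutting-plane model $\check f\le f$ of a component $f$ with an *upper model* $\hat f\ge f$. Where the two are close the call can be skipped, at serious steps as well as at null steps. They prove convergence, but do not bound the number of calls that remain. We ask how many calls are needed over an arbitrarily long sequence of trial points.

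Let $N^-(\varepsilon)$ and $N^+(\varepsilon)$ be the sizes of the smallest lower and upper bundles whose models are within $\varepsilon$ of $f$ on $X$. Even a method that knows $f$ needs $\max\{N^-,N^+\}$ calls to collect such bundles. These numbers can be exponential in $n$, but they can also be small, and the usual rule of calling the oracle at the trial point does not profit from this. It can need $2^{\Omega(n)}$ calls when $N^-=1$ and $N^+\le n+1$ (Example 4.1).

For a polyhedral function with an exact oracle one can generate facet-defining cuts [7]. This gives no bound in terms of $N^-(\varepsilon)$, because a function close to a simple one may have arbitrarily many facets. In one variable, the sandwich algorithm has an optimal worst-case rate [18], and Daskalakis, Diakonikolas, and Yannakakis [9] compare the chord algorithm with the optimum of each instance. In higher dimension, small approximations of a polytope can be computed when the polytope is given explicitly [4, 6].

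The closest oracle result we know is due to Bhattacharyya, Kannan, and Kumar [3]. They recover a polytope with $N$ vertices and unit diameter to within $\delta$, using $(nN)^{\mathrm{poly}(1/\delta)}$ calls to an oracle with error $O_\delta(1/\sqrt n)$. They also show that the factor $\sqrt n$ is essentially necessary for finding a vertex in deterministic polynomial time. A bundle method needs less than this: its models must be accurate only at the trial points, and a trial point where they are not is a hint. With these hints the loss turns out to be logarithmic.

Let $L$ be the known Lipschitz constant, $R$ a bound on the diameter of $X$, and $\Lambda=\log(2+LR/\varepsilon)$. For an oracle of accuracy $\varepsilon$ we prove the following.

- For fixed $\eta>0$, a deterministic procedure ensures $\hat f-\check f=O(\varepsilon\log n)$ at every trial point with $O\big((N^-+N^+)^{2+\eta}(n\Lambda)^4\big)$ calls in total (Theorem 3.4). It does not know $N^\pm$. Its running time is not polynomial.
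- Keeping the lower model within $K\varepsilon$ can require $\exp(\Omega(n^{1/(K+1)}))/n$ calls, up to a constant factor, although $N^-\le n$ (Theorem 4.2). So the logarithm is optimal up to a factor $\log\log n$.
- When $K$ is polylogarithmic in $n$, the lower model cannot be maintained with $(N^-)^{2-\eta}\,\mathrm{poly}(n,\Lambda)$ calls (Theorem 4.3).
- For fixed $r$ and simple $X$, a loss of $O((n\Lambda)^{1/r})$ is attainable in randomized polynomial time (section 3.4).

The main geometric fact is Proposition 2.3. If, among any $P$ points, some two have a midpoint where $f$ nearly meets their chord, then about $P$ cuts approximate $f$ everywhere at a logarithmic loss. A condition on so few points can be transferred from a population of hypotheses to their consensus, and this is what the algorithm exploits.

Several tools are borrowed. Halving and multiplicative weights are standard [16], and simulating halving by queries goes back to [13, 14]. The counting in Proposition 2.3 is that of the fractional Helly theorem [15], used in the spirit of [1]. Repeated pairing is also the source of the logarithm in the stability of convexity [5].

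Section 2 collects the ingredients. Section 3 presents and analyzes the algorithm, section 4 proves the lower bounds, and section 5 concludes.

## 2. Ingredients of the algorithm.

One construction will be applied both to $f$ and to its conjugate. We therefore work with a generic convex $L$-Lipschitz function $g:\mathbb R^n\to\mathbb R$ and a compact convex set $D$ with nonempty interior and diameter at most $R$. The data $D,L,R,\varepsilon$ are known. Logarithms are natural unless a base is shown.

**2.1. The oracle.** A *cut* of $g$ is an affine function $a\le g$ on $\mathbb R^n$; its slope has norm at most $L$. Its *slack* is $\sigma_a=g-a$, and it is *$\delta$-tight* at $y$ if $\sigma_a(y)\le\delta$. An *$\varepsilon$-oracle*, called at $y\in D$, returns an arbitrary cut $\ell$ that is $\varepsilon$-tight at $y$. The *reported value* $v=\ell(y)$ satisfies

$$v\le g(y)\le v+\varepsilon .\tag{2.1}$$

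This is the oracle of [19] with a finite accuracy and no targets, and $v+\varepsilon$ is a valid upper estimate.

We use Grünbaum's inequality: under a log-concave density, every closed halfspace containing the centroid has probability at least $1/e$ [12, 17]. It yields the classical center-of-gravity method, which we need in the following form.

LEMMA 2.1. *Let $a$ be affine with slope of norm at most $L$. With $O(n\Lambda)$ calls one finds a queried point $y$, with reported value $v$, such that the maximum $\check g$ of the cuts received satisfies*

$$\check g\ \ge\ a+(v-a(y))-\varepsilon\quad\text{on }D.\tag{2.2}$$

*Proof.* Starting from $D$, call the oracle at the centroid $y$ of the current set and discard the points $u$ with $(\ell-a)(u)>(\ell-a)(y)$. If $\ell-a$ is constant, (2.2) already holds. Otherwise, after $O(n\Lambda)$ steps the remaining volume is below $\theta^n\operatorname{vol}D$, where $\theta=\min\{1,\varepsilon/(2LR)\}$. Let $u_*$ minimize the $2L$-Lipschitz function $\check g-a$ on $D$. Some $u\in u_*+\theta(D-u_*)$ has been discarded, say by the call at $y$. Then $v-a(y)<(\check g-a)(u)\le(\check g-a)(u_*)+\varepsilon$. ∎

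**2.2. Lower models.** Let $N(g,\varepsilon)$ be the least number of cuts whose maximum is at least $g-\varepsilon$ on $D$. Thus $N^-(\varepsilon)=N(f,\varepsilon)$ with $D=X$. Tangents at the points of a net show that $\log N(g,\varepsilon)=O(n\Lambda)$.

A *builder with tolerance $\Delta$* is a procedure that calls the oracle at points of its choice. Its model $\check g$ is the maximum of the cuts it has received. Whenever it pauses, it may be handed a *miss*, that is, a point $y\in D$ with $g(y)-\check g(y)>\Delta$, and it must then make at least one further call. The misses are chosen adversarially, and we count all calls over the whole interaction.

After a first call, at $y_0$ with reported value $v_0$, we know the convex body

$$\mathcal A=\{a\text{ affine}:\ \|\nabla a\|\le L,\ \ v_0-2LR-\varepsilon\le a(y_0)\le v_0+\varepsilon\}\subset\mathbb R^{n+1}.$$

It contains every cut that is $\varepsilon$-tight somewhere in $D$. Two of its members differ by at most $4LR+2\varepsilon$ on $D$. Hence it has an $\varepsilon$-net $\mathcal A_0\subset\mathcal A$, for the uniform norm on $D$, with $\log|\mathcal A_0|=O(n\Lambda)$.

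**2.3. Upper models.** Given pairs $(x_j,\bar f_j)$ with $x_j\in X$ and $\bar f_j\ge f(x_j)$, the upper model of [19] is

$$\hat f(x)=\min\Big\{\sum_j\theta_j\bar f_j+L\Big\|x-\sum_j\theta_jx_j\Big\|\ :\ \theta\ge0,\ \sum_j\theta_j=1\Big\}\ \ge f(x).\tag{2.3}$$

The least number of pairs giving $\hat f\le f+\varepsilon$ on $X$ is $N^+(\varepsilon)$. Translate so that $0\in X$, and put

$$\varphi(z)=\max_{x\in X}\{\langle z,x\rangle-f(x)\},\qquad Z=\{z:\|z\|\le L\}.$$

The function $\varphi$ is convex and $R$-Lipschitz, and each pair gives it the cut $z\mapsto\langle z,x_j\rangle-\bar f_j$. If $\check\varphi$ is the maximum of these cuts, the minimax theorem turns (2.3) into

$$\hat f(x)=\max_{z\in Z}\{\langle z,x\rangle-\check\varphi(z)\}.\tag{2.4}$$

LEMMA 2.2. *With $Z$ as the domain of $\varphi$, the following hold.*

(i) $N(\varphi,\varepsilon)\le N^+(\varepsilon)$.

(ii) *For $x\in X$, a maximizer $z$ in (2.4) satisfies $\varphi(z)-\check\varphi(z)\ge\hat f(x)-f(x)$.*

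(iii) *A call to a $2\varepsilon$-oracle for $\varphi$, whose cut comes from a pair, can be simulated with $O(n\Lambda)$ calls to an $\varepsilon$-oracle for $f$.*

*Proof.* If $\hat f\le f+\varepsilon$ on $X$, then (2.4) gives $\langle z,x\rangle-f(x)\le\check\varphi(z)+\varepsilon$ for all $x\in X$ and $z\in Z$, which proves (i). For (ii), use $\varphi(z)\ge\langle z,x\rangle-f(x)$ and $\check\varphi(z)=\langle z,x\rangle-\hat f(x)$. For (iii), apply Lemma 2.1 to $f$ with $a=\langle z,\cdot\rangle$. It gives $\varphi(z)\le\langle z,y\rangle-v+\varepsilon$, so the cut of the pair $(y,v+\varepsilon)$ is $2\varepsilon$-tight at $z$. ∎

**2.4. Jensen gaps.** For a convex function $F$ and a list $Y=(y_1,\dots,y_k)$ with mean $\bar y$, repetitions allowed, let $J_F(Y)=\frac1k\sum_jF(y_j)-F(\bar y)$. For every cut $a$ of $F$,

$$J_F(Y)=\frac1k\sum_j\sigma_a(y_j)-\sigma_a(\bar y).\tag{2.5}$$

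In particular, $J_F(Y)$ is the average slack of a tangent at $\bar y$. If $Y$ is the concatenation of lists $Y_1,\dots,Y_b$ of equal length with means $\bar y_1,\dots,\bar y_b$, then

$$J_F(Y)=\frac1b\sum_jJ_F(Y_j)+J_F(\bar y_1,\dots,\bar y_b).\tag{2.6}$$

Thus lengths multiply while gaps only add. Fix $\eta\in(0,1]$ and integers $b\ge2$, $r\ge1$ with

$$b^r\ge4(n+1)/\eta.\tag{2.7}$$

PROPOSITION 2.3. *Let $F:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, let $\tau>0$, and let $P\ge b$ be an integer. Suppose that every list of $P$ points of $D$ has a sublist $Y$ of $b$ entries with $J_F(Y)\le\tau$. Then there are $O(P^{1+\eta}n\Lambda)$ cuts of $F$ whose maximum is at least $F-2r\tau-2\varepsilon$ on $D$.*

*Proof.* Put $k=b^r$, $s=\lceil k/2\rceil$, and $d=n+1$. Call a list *flat* if a single cut is $2r\tau$-tight at all its entries.

We first show that every list of $Pk$ points of $D$ has a flat sublist of $s$ entries. Regard each entry as a group of level 0. While some level $j<r$ has at least $P$ groups, choose $b$ of them whose means have Jensen gap at most $\tau$, and merge them into a group of level $j+1$. By (2.6), a group of level $j$ has $b^j$ entries and gap at most $j\tau$. At the end, the levels below $r$ hold fewer than $P(1+b+\dots+b^{r-1})\le Pk$ entries, so a group of level $r$ exists. The tangent at its mean has average slack at most $r\tau$ on it, and hence is $2r\tau$-tight at $s$ or more of its entries.

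Now let $S\subset D$ be finite and nonempty. Let $\beta$ be the largest fraction of $S$ on which one cut is $2r\tau$-tight, and let $p$ be the probability that $s$ independent uniform points of $S$ form a flat list. A union bound over the sublists of $Pk$ such points gives

$$p\ge\binom{Pk}{s}^{-1}\ge(2eP)^{-s}.$$

To bound $p$ from above, note that the cuts that are $2r\tau$-tight at $y$ form a compact convex set $C_y\subset\mathbb R^d$. For a flat list, let $a$ be the point of least norm in the intersection of its sets $C_y$. Apply Helly's theorem to these sets and the open ball of radius $\|a\|$ about the origin. It shows that $a$ is already the point of least norm for some $d$ of the entries. Given those entries, each remaining entry $y$ satisfies $a\in C_y$ with probability at most $\beta$. Therefore $p\le\binom sd\beta^{s-d}\le2^s\beta^{s-d}$. Since $s-d\ge d/\eta$ by (2.7),

$$\beta\ge(4eP)^{-s/(s-d)}\ge(4eP)^{-(1+\eta)}.$$

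Take an $(\varepsilon/L)$-net of $D$ with $e^{O(n\Lambda)}$ points, and apply this bound repeatedly to its uncovered part. After $O(P^{1+\eta}n\Lambda)$ cuts the net is covered. Slacks are $2L$-Lipschitz, so passing to $D$ costs a further $2\varepsilon$. ∎

For $b=2$ the hypothesis is close to necessary. By (2.5), no cut is $\tau$-tight at two points whose Jensen gap exceeds $\tau$. So if the hypothesis fails, accuracy $\tau$ requires at least $P$ cuts.

## 3. The base algorithm.

We first give a builder for $(g,D)$, and then combine two copies of it into an inner loop for (1.1). Write $N=N(g,\varepsilon)$.

**3.1. Presentation of the algorithm.** The builder keeps all discretized functions with $M$ pieces that agree with the oracle so far. It calls the oracle where they disagree. When they agree everywhere, it covers their consensus with a few affine functions and tries to certify these by actual cuts.

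**0** (Initialization) Input $\eta,b,r$ satisfying (2.7). Call the oracle once, form $\mathcal A_0$, and set $M\leftarrow1$.

**1** (Hypotheses) Identify each $M$-tuple of members of $\mathcal A_0$ with its pointwise maximum $h$. Let $\mathcal V$ be the set of tuples with $|h(y)-v|\le2\varepsilon$ for every call $(y,v)$ made so far. If $\mathcal V=\emptyset$, double $M$ and repeat this step. Otherwise put
$$\gamma=\frac{M}{4(n+b+1)\binom{bM}{b}},$$
and let $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$ be the $\lceil\gamma|\mathcal V|\rceil$th smallest and largest of the values $h(y)$, $h\in\mathcal V$.

**2** (Exploration) If $\mathrm{hi}(y)-\mathrm{lo}(y)>4\varepsilon$ for some $y\in D$, call the oracle there and go to Step 1.

**3** (Covering) Taking the infimum over all finite convex combinations of points of $D$, let
$$F(y)=\inf\Big\{\sum_j\theta_j\,\mathrm{lo}(y_j)+L\Big\|y-\sum_j\theta_jy_j\Big\|\Big\}.\tag{3.1}$$
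Choose $O((bM)^{1+\eta}n\Lambda)$ cuts of $F$ whose maximum is at least $F-(16r+2)\varepsilon$ on $D$.

**4** (Certification) Run Lemma 2.1 with each of these cuts as $a$. If any call $(y,v)$ has $v<\mathrm{lo}(y)-2\varepsilon$, go to Step 1.

**5** (Waiting) Wait for a miss, call the oracle there, and go to Step 1.

The objects $\mathcal V$, $\mathrm{lo}$, and $\mathrm{hi}$ change only in Step 1. Step 3 makes no calls, because $F$ is known. It is the upper model (2.3) of the function $\mathrm{lo}$, and it is convex and $L$-Lipschitz on $\mathbb R^n$.

**3.2. Analysis of the main loop.** Call $h\in\mathcal V$ *typical at $y$* if $\mathrm{lo}(y)\le h(y)\le\mathrm{hi}(y)$. At each $y$, each of these two inequalities fails for a fraction less than $\gamma$ of $\mathcal V$. There may be no hypothesis that is typical everywhere, so it is not evident that $F$ has a small model. Proposition 2.3 is what makes typicality at a few points sufficient.

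LEMMA 3.1. *In Step 3 we have $F\le\mathrm{lo}$ and $\mathrm{hi}\le F+8\varepsilon$ on $D$, and the required cuts exist.*

*Proof.* Clearly $F\le\mathrm{lo}$ on $D$, and Step 2 ensures $\mathrm{hi}\le\mathrm{lo}+4\varepsilon$. By Carathéodory's theorem in $\mathbb R^{n+1}$, $n+2$ points $y_j$ suffice in (3.1). Fix such points, their weights, and $y\in D$. Since $2\gamma(n+3)<1$, some $h$ is typical at all $n+3$ points. It is convex and $L$-Lipschitz, so

$$\mathrm{lo}(y)\le h(y)\le\sum_j\theta_j(\mathrm{lo}(y_j)+4\varepsilon)+L\Big\|y-\sum_j\theta_jy_j\Big\|.$$

Hence $\mathrm{lo}\le F+4\varepsilon$ and $\mathrm{hi}\le F+8\varepsilon$.

We now verify the hypothesis of Proposition 2.3 with $P=bM$ and $\tau=8\varepsilon$. Given a list of $bM$ points, each $h\in\mathcal V$ colors every entry by one of its $M$ pieces that is active there. Since $\binom tb\ge t-b+1$ for all integers $t\ge0$, at least $M$ sublists of length $b$ are monochromatic. So one sublist $Y$ is monochromatic for a fraction at least $M/\binom{bM}b>2\gamma(b+1)$ of $\mathcal V$. One of these hypotheses $h$ is typical at all entries of $Y$ and at their mean $\bar y$. It is affine on the convex hull of $Y$, and therefore

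$$\frac1b\sum_{y\in Y}F(y)\le\frac1b\sum_{y\in Y}h(y)=h(\bar y)\le F(\bar y)+8\varepsilon.\qquad∎$$

LEMMA 3.2. *Let the tolerance be $\Delta=16(r+1)\varepsilon$. Every return to Step 1 from Step 4 or Step 5 eliminates at least half of $\mathcal V$.*

*Proof.* A return from Step 4 eliminates all $h$ with $h(y)\ge\mathrm{lo}(y)$, a fraction greater than $1-\gamma$. Suppose instead that Step 4 is completed. Then every call made for a cut $a$ has $v-a(y)\ge\mathrm{lo}(y)-2\varepsilon-F(y)\ge-2\varepsilon$, and (2.2) gives $\check g\ge a-3\varepsilon$. Taking the maximum over the cuts,

$$\check g\ge F-(16r+5)\varepsilon\ge\mathrm{hi}-(16r+13)\varepsilon\quad\text{on }D.$$

At a miss $y$ we thus get $v>\check g(y)+\Delta-\varepsilon\ge\mathrm{hi}(y)+2\varepsilon$. This eliminates all $h$ with $h(y)\le\mathrm{hi}(y)$. ∎

THEOREM 3.3. *With tolerance $\Delta=16(r+1)\varepsilon$, the builder receives $O(Nn\Lambda)$ misses, and its total number of calls is*

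$$O\big((n+b)\,n\Lambda\,(2eN)^b+b^2N^{2+\eta}(n\Lambda)^3\big).$$

*In particular, $b=2$ and the least $r$ allowed by (2.7) give $\Delta=O(\varepsilon\log(n/\eta))$ and $O(N^{2+\eta}(n\Lambda)^3)$ calls.*

*Proof.* Round an optimal family of $N$ cuts to $\mathcal A_0$. Its maximum $h_*$ satisfies $g-2\varepsilon\le h_*\le g+\varepsilon$ on $D$, so by (2.1) it is never eliminated. Hence $M<2N$ throughout.

For a fixed $M$ we start with $\log|\mathcal V|=O(Mn\Lambda)$. A call in Step 2 has $v<\mathrm{hi}(y)-2\varepsilon$ or $v>\mathrm{lo}(y)+2\varepsilon$, so it eliminates a fraction at least $\gamma$. The number of such calls is $O(Mn\Lambda/\gamma)=O((n+b)n\Lambda(eM)^b)$. By Lemma 3.2, Steps 3–5 are entered $O(Mn\Lambda)$ times. Each time they receive at most one miss and make $O((bM)^{1+\eta}(n\Lambda)^2)$ calls. Summing over $M=1,2,4,\dots$ completes the proof. ∎

Two other choices of the parameters are of interest. Since $\log N=O(n\Lambda)$, taking $b=2$ and $\eta=1/(n\Lambda)$ gives $O(N^2(n\Lambda)^3)$ calls at tolerance $O(\varepsilon\log(n\Lambda))$. Taking $r$ fixed, $\eta=1$, and $b=\lceil(4n+4)^{1/r}\rceil$ gives a loss independent of $n$, with $(2N)^{O(n^{1/r})}(n\Lambda)^3$ calls.

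**3.3. The inner loop.** We run two builders with $b=2$ and the least admissible $r$. The lower one works on $(f,X)$ with accuracy $\varepsilon$ and tolerance $\Delta$. The upper one works on $(\varphi,Z)$ through Lemma 2.2(iii), with accuracy $2\varepsilon$ and tolerance $2\Delta$; its value of $\Lambda$ is the same. The models $\check f$ and $\hat f$ use all cuts and pairs obtained so far. A trial point $x\in X$ is processed as follows.

**1** (Skipping test) If $\hat f(x)-\check f(x)\le3\Delta+\varepsilon$, return without any call.

**2** (Oracle call) Call the oracle at $x$, obtaining $v$. If $v>\check f(x)+\Delta$, hand $x$ to the lower builder. Otherwise hand a maximizer $z$ in (2.4) to the upper builder.

**3** (Bundle update) Add the cut and the pair obtained at $x$ to the models, and return.

THEOREM 3.4. *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with an $\varepsilon$-oracle on $X$, and let $\eta\in(0,1]$. For every sequence of trial points in $X$, possibly infinite and adaptively chosen, the inner loop returns at each of them with*

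$$\hat f(x)-\check f(x)\le\Big(48\Big\lceil\log_2\frac{4(n+1)}\eta\Big\rceil+49\Big)\varepsilon.$$

*With $N^\pm=N^\pm(\varepsilon)$, only $O((N^-+N^+)n\Lambda)$ trial points cause a call, and the total number of calls is*

$$O\big((N^-)^{2+\eta}(n\Lambda)^3+(N^+)^{2+\eta}(n\Lambda)^4\big).$$

*Proof.* The bound on the gap is $3\Delta+\varepsilon$, and after Step 3 the gap at $x$ is at most $\varepsilon$. In the first case of Step 2, $f(x)-\check f(x)>\Delta$. In the second, $f(x)\le\check f(x)+\Delta+\varepsilon<\hat f(x)-2\Delta$, so $\varphi(z)-\check\varphi(z)>2\Delta$ by Lemma 2.2(ii). The builders' own models lie below $\check f$ and $\check\varphi$, so in both cases the point handed over is a miss. The counts follow from Theorem 3.3 and Lemma 2.2(i) and (iii). ∎

For (1.1) one runs a separate copy for each component, with its own accuracy. Suppose that the gaps sum to no more than the distance between the upper and lower targets of [19]. Then the aggregated models meet at least one target, which decides between a serious and a null step. The cost charged to a component depends only on its own $N^\pm$, whatever the number of iterations or solves.

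The lower builder is also useful alone. A minimizer of $f^0+\check f$ over $X$ is either $\Delta$-optimal for $f^0+f$ or a miss. So even for nonconvex $f^0$, only $O(N^-n\Lambda)$ master solutions that are handed to the builder can fail to be $\Delta$-optimal.

**3.4. Extension: Polynomial running time.** The set $\mathcal V$ is exponentially large. We now avoid it by merging the misses themselves. This has to be done in their order of arrival, which costs some accuracy. Fix an integer $r\ge1$ and, in place of (2.7), set

$$\theta=\frac{\varepsilon}{4LR+2\varepsilon},\qquad k=b^r>14(n+1)\log\frac1\theta,\tag{3.2}$$

with the least possible integer $b\ge2$. Write $J=J_g$. By (2.1), reported values estimate any Jensen gap to within $\varepsilon$.

A *level* receives points, called *items*, one at a time, and stores *chains* of at most $b$ items. For a chain $C$, let $\overline C$ be $C$ padded to length $b$ by repeating its last entry. When $x$ arrives, the level stores the chain $(x)$. Then, for $j=1,\dots,b-1$, it looks for a chain $C$ of length $j$, stored before $x$ arrived, for which the estimate of $J(\overline{Cx})$ is at most $(4j-1)\varepsilon$. If there is one, it stores one such $Cx$ and continues; otherwise it stops. A chain of length $b$ is output at once, and all chains of the level are then erased.

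LEMMA 3.5. *Each output has Jensen gap at most $4b\varepsilon$, and there is an output at least once every $T=2Nb^2$ items.*

*Proof.* By the acceptance test, a stored chain $C$ of length $j$ has $J(\overline C)\le4(j-1)\varepsilon$. This gives the first claim.

Fix an optimal family of $N$ cuts. Let $x$ be an item whose longest chain $C$ has length $j<b$. Choose $a$ in the family that is $\varepsilon$-tight at the mean of $\overline C$. By (2.5), its average slack on $\overline C$ is at most $(4j-3)\varepsilon$. Hence $u=(b-j)\sigma_a(x)/(b\varepsilon)$ lies in $[0,4j-3]$. Give $x$ the type $(j,a,\lfloor u\rfloor)$.

Suppose that an earlier item $x'$ since the last erasure, with chain $C'$, has the same type. Passing from $\overline{C'}$ to $\overline{C'x}$ replaces $b-j$ copies of $x'$ by $x$, which raises the average slack of $a$ by at most $\varepsilon$. So $J(\overline{C'x})\le(4j-2)\varepsilon$, and $x$ would have obtained a chain of length $j+1$. The types are therefore distinct, and there are at most $N\sum_{j<b}(4j-2)<T$ of them. ∎

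We stack $r$ levels. The items of level 1 are the misses. An output of level $s$ stands for a *block* of $b^s$ misses, and its mean becomes an item of level $s+1$. By (2.6), a block output by level $r$ has $k$ entries and Jensen gap at most $\delta=4rb\varepsilon$.

A *candidate* is a list of misses obtained by choosing at most one stored chain from each level and concatenating what they stand for, from level $r$ down to level 1. There are at most $(bT+1)^r$ candidates at any time. We claim that

$$\text{if level $r$ outputs }(y_1,\dots,y_k),\text{ then }(y_1,\dots,y_{t-1})\text{ was a candidate just before $y_t$ arrived.}\tag{3.3}$$

Indeed, when a level produces an output, all lower levels have just been erased. Successive items of a level therefore stand for misses from disjoint, consecutive time intervals. At each level, the items that precede the one containing $y_t$ in its output chain form a chain, possibly empty, stored before $y_t$ arrived and not yet erased. These chains give (3.3).

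Put $\Theta=14(\delta+\varepsilon)$ and $\Delta=2\Theta+3\varepsilon$. To a list $Y$ of misses we attach a convex penalty $\Psi_Y$ on $\mathcal A$, computed once and then kept. For the empty list, start from zero. Otherwise, start from the penalty of $Y$ without its last entry $y$, computed recursively, and add the term $(v-a(y))_+$, where $v$ is the value reported at $y$. Then repeat the following as long as the penalty has fewer than $k$ terms.

- Compute the centroid $\bar a$ of the density proportional to $e^{-\Psi_Y/\Theta}$ on $\mathcal A$, and run Lemma 2.1 with $\bar a$, obtaining $(y',v')$.
- If $\bar a(y')>v'+\varepsilon+\Theta$, add the term $(a(y')-v'-\varepsilon)_+$. Otherwise stop; by (2.2), we then have $\check g\ge\bar a-\Theta-2\varepsilon$ on $D$.

Before each pause, the builder computes $\Psi_Y$ for every current candidate $Y$.

THEOREM 3.6. *This builder has tolerance $\Delta=O(r(n\Lambda)^{1/r}\varepsilon)$ and does not need to know $N$. It performs $(2N)^{O(r)}(n\Lambda)^{O(1)}$ oracle calls, centroid computations, and arithmetic operations in total.*

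*Proof.* We show that level $r$ never produces an output. Then there are fewer than $T^r$ misses. Each candidate needs at most $k$ runs of Lemma 2.1, and each item at most $bT+1$ calls. Since $k=b^r=O(2^rn\Lambda)$, the bounds follow.

Suppose that $(y_1,\dots,y_k)$ is output. List the terms of $\Psi_{(y_1,\dots,y_{k-1})}$ in order, followed by the term of $y_k$, and let $\Psi$ be the sum of the first $k$. Each of these terms exceeds $\Theta$ at the centroid $\bar a$ defined by its predecessors. For a term added in the loop this is the test itself. For the term of $y_t$, the loop for $(y_1,\dots,y_{t-1})$ ended with fewer than $k$ terms, and by (3.3) it did so before $y_t$ arrived. Since $y_t$ is a miss,

$$v>\check g(y_t)+\Delta-\varepsilon\ge\bar a(y_t)+\Theta.$$

Each term is thus at least $\Theta$ on a halfspace of probability at least $1/4$. Adding it multiplies the integral of the unnormalized density by at most $1-\frac14(1-e^{-1})\le e^{-1/7}$.

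Let $a_*\in\mathcal A$ be a tangent at the mean of the block. The terms added in the loop vanish at $a_*$, and the others sum to at most $k\delta$ by (2.5). Members of $a_*+\theta(\mathcal A-a_*)$ are within $\varepsilon$ of $a_*$ on $D$, so $\Psi\le k(\delta+\varepsilon)$ on that set. Therefore

$$\theta^{n+1}e^{-k/14}\le\frac1{\operatorname{vol}\mathcal A}\int_{\mathcal A}e^{-\Psi/\Theta}\le e^{-k/7},$$

which contradicts (3.2). ∎

This proof and that of Lemma 2.1 only need points such that every halfspace containing them has probability at least $1/4$. For simple $D$, such as a ball, box, or simplex, log-concave sampling finds such points with high probability in polynomial time [2, 17]. For fixed $r$ the builder then runs in randomized time polynomial in $N$, $n$, and $\Lambda$. With $r=\lceil\log(n\Lambda)\rceil$ the loss is $O(\log(n\Lambda))$ and the time is quasi-polynomial. The inner loop of section 3.3 works unchanged with this builder, at the cost of evaluating the two models at each trial point.

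## 4. Limits on skipping oracle calls.

We now bound the cost of the lower model from below. Each function will be the maximum of a finite list of affine functions, and the oracle returns the first one that is active at the query. It is thus exact. No lower estimate above $\check g$ follows from its answers, because $\check g$ is itself consistent with them. Builders may be randomized. Sets are viewed within their affine hulls, and we write $y(S)=\sum_{j\in S}y_j$.

*Example* 4.1. Let $d=n+1$ be even, let $X$ be the unit simplex of $\mathbb R^d$, and let $f$ be the maximum of $0$ and the functions $\varepsilon-d\Delta\,x(S^c)$ with $|S|=d/2$. Since $0\le f\le\varepsilon$ on $X$, we have $N^-(\varepsilon)=1$ and $N^+(\varepsilon)\le n+1$. At the barycenter of the face $S$ the oracle returns the cut of $S$, whose slack at every other such barycenter is at least $2\Delta$. A method that calls the oracle only at trial points therefore needs $\binom d{d/2}$ calls on these points, for any tolerance $\Delta$.

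**4.1. The logarithmic loss.** In both constructions, a few random *hidden* cuts form a good model, but at any given query they are almost always dominated by a large fixed family of *decoys*. The first construction uses random buckets, as in the count-min sketch [8].

THEOREM 4.2. *Let $K\ge1$ be an integer with $p=\lfloor((n+1)/16)^{1/(K+1)}\rfloor\ge2$. For every builder with tolerance $K\varepsilon$ there is an $n$-dimensional instance, with an exact oracle, $N(g,\varepsilon)\le n$, and $\Lambda=O(\log n)$, on which it can be forced to make at least $\lfloor e^{p/16}/(2n)\rfloor$ calls with probability at least $1/2$.*

*Proof.* Let $\varepsilon=1$, $d=n+1$, and let $D$ be the unit simplex of $\mathbb R^d$. For $0\le j\le K$ put $s_j=p^{j+1}\le d/16$ and $\mu_j=2K4^{K-j}$. The decoys are the constant $-(K+1)$ and the functions

$$c_{j,S}(y)=-j-\mu_j\,y(S^c),\qquad|S|=s_j.$$

Let $g_0$ be their maximum. For each $j<K$, throw the coordinates independently and uniformly into $2s_j$ buckets. Each bucket $B$ gives the hidden cut $-(j+1)-\mu_js_j\,y(B)$. Let $g$ be the maximum of all these functions, with the decoys listed first. Since $2^K\le d$, all slopes are polynomial in $n$.

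*Few cuts suffice.* For $j<K$ and $|S|=s_j$, at least $s_j$ buckets of level $j$ avoid $S$. For any $y\in D$ one of them has $s_jy(B)\le y(S^c)$, so its cut is at least $c_{j,S}(y)-1$. The constant does the same for $j=K$. Hence $N(g,1)\le1+2\sum_{j<K}s_j\le n$.

*Hidden cuts are rarely seen.* Fix $y\in D$ and a bucket $B$ of level $j$. Let $S$ index the $s_{j+1}$ largest coordinates of $y$, and let $\nu$ be the smallest of them. The cut of $B$ is at most $c_{j+1,S}(y)$ whenever

$$4s_j\,y(B)\ge y(S^c).\tag{4.1}$$

This is trivial if $\nu=0$. Otherwise put $w_i=\min\{y_i,\nu\}$ and $W=\sum_iw_i=s_{j+1}\nu+y(S^c)$. Then $w(B)/\nu$ is a sum of independent variables in $[0,1]$ with mean $W/(2s_j\nu)\ge p/2$. By Chernoff's bound it is at least half its mean, except with probability $e^{-p/16}$, and this implies (4.1). Therefore $\Pr[g(y)>g_0(y)]\le ne^{-p/16}$.

*Decoys are of little use.* Take as test points the barycenters of the faces $A$ with $|A|=p$. There $g\ge g_0=0$. A decoy $c_{j,S}$ is at least $-K$ at such a point only if half of $A$ lies in $S$. This happens for a fraction at most $2^p16^{-p/2}=2^{-p}$ of the test points.

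The adversary presents the first test point at which the model is below $-K$. Against $g_0$ this forces at least $2^p$ calls. The runs against $g$ and $g_0$ coincide during the first $\lfloor e^{p/16}/(2n)\rfloor$ calls with probability at least $1/2$. Averaging gives one choice of the buckets for which the claim holds. ∎

The bound is superpolynomial when $K=o(\log n/\log\log n)$. Combined with Theorem 3.3, it also describes constant losses. For fixed $K\ge32$, with $N$ and $\Lambda$ at most $n$, the worst-case number of calls is $\exp(n^{\Theta(1/K)})$ as $n\to\infty$.

**4.2. The quadratic number of calls.** Step 2 of the builder pursues disagreements that involve only about a fraction $1/N$ of the hypotheses. We show that such rare events must indeed be sought. Each hidden cut will serve a fraction of about $1/N$ of the test points, yet show itself only when a query mixes two of them.

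THEOREM 4.3. *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Let $N\ge C$, $K\ge1$, and $n\ge(\log N)^{C\log(2K)}$. For every builder with tolerance $K\varepsilon$ there is an $n$-dimensional instance, with an exact oracle, $N(g,\varepsilon)\le N$, and $\Lambda=O(\log n)$, on which it can be forced to make at least $q=\lfloor N^{2-\eta}/K\rfloor$ calls with probability at least $1/2$.*

*Proof.* Let $\zeta=\eta/15$, and fix an integer $w$ with $w^\zeta\ge4$. Let $k$ be the largest integer with $w^{(1+\zeta)k}\le N$, and put

$$Q=w^{2k},\quad m=\lceil15w^2k\log w\rceil,\quad\beta=\frac1{6K},\quad\varepsilon=3\beta,\quad t=\Big\lceil\frac{\log(1/\beta)}\zeta\Big\rceil.$$

Note that $(1-\zeta)^t\le\beta$. There is a family $\mathcal F$ of $Q$ subsets of $\{1,\dots,m\}$ with $|A|\ge m/(2w)$ and $|A\cap B|\le2m/w^2$ for $A\ne B$. Indeed, for random sets of density $1/w$, each of these fewer than $2Q^2$ conditions fails with probability at most $e^{-m/(3w^2)}\le w^{-5k}$.

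Let $x_A=\mathbf 1_A^{\otimes t}$, so that $\langle u^{\otimes t},x_A\rangle=u(A)^t$, and let $D=\operatorname{conv}\{x_A:A\in\mathcal F\}$. Its dimension is at most $m^t\le n$ for large $C$. If it is smaller than $n$, take the product with a unit ball, on which nothing will depend. For each $y\in D$ fix convex weights with $y=\sum_A\lambda_Ax_A$.

The decoys are the constant $\frac12+\beta$ and the functions $c_B(y)=2\beta+\langle(\mathbf 1_B/|B|)^{\otimes t},y\rangle$, $B\in\mathcal F$. Let $g_0$ be their maximum. Since $|A\cap B|/|B|\le4/w\le1-\zeta$ for $A\ne B$,

$$\lambda_B+2\beta\le c_B(y)\le\lambda_B+3\beta.\tag{4.2}$$

A hidden cut is $a_u(y)=\langle u^{\otimes t},y\rangle$, where $u$ is the empirical distribution of $k$ independent uniform elements of $\{1,\dots,m\}$. Draw $H=\lceil(2w)^k\log(4Q)\rceil$ of them independently. Let $g$ be the maximum of all cuts, with the decoys listed first. Here $L=1$, $R\le\sqrt n+2$, and $K\le n$, so $\Lambda=O(\log n)$.

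*Few cuts suffice.* For a given $B$ we have $u(B)=1$ with probability at least $(2w)^{-k}$, and then $a_u(y)\ge\lambda_B\ge c_B(y)-\varepsilon$ on $D$. With probability at least $3/4$ every $B$ has such a hidden cut. In that case $N(g,\varepsilon)\le H+1\le w^{(1+\zeta)k}\le N$, for large $C$.

*Hidden cuts are rarely seen.* Let $I=\{A\in\mathcal F:u(A)>1-\zeta\}$. If two distinct sets belong to $I$, more than $(1-2\zeta)k$ of the sampled elements lie in their intersection. For two given sets this has probability at most

$$2^k(2/w^2)^{(1-2\zeta)k}\le w^{-(2-5\zeta)k}=:\rho.$$

Now $a_u(y)\le\lambda(I)+\beta$. By (4.2), $a_u(y)>g_0(y)$ thus requires $\lambda(I)>\frac12$ and $\lambda(I)>\max_B\lambda_B+\beta$. Summing over ordered pairs, this gives

$$\sum_{A,B\in I,\ A\ne B}\lambda_A\lambda_B\ \ge\ \lambda(I)\big(\lambda(I)-\max_B\lambda_B\big)>\beta/2.$$

The left side has expectation at most $\rho$. By Markov's inequality, $\Pr[a_u(y)>g_0(y)]\le12K\rho$ for every fixed $y$.

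*Counting.* The adversary presents the first $x_B$ at which the model is at most $\frac12+\beta$. This is a miss, since $g(x_B)\ge1+2\beta$ and $K\varepsilon=\frac12$.

Consider one hidden cut $a_u$, and the run in which it is deleted from the list. That run is independent of $u$, and it agrees with the true run until a query has $a_u(y)>g_0(y)$. So $a_u$ is returned within the first $q$ calls with probability at most $12K\rho q$.

A decoy exceeds $\frac12+\beta$ at no more than one point $x_B$. The cut $a_u$ does so at a fraction at most $U=|I|/Q$ of them, and $\mathbb EU^2\le\rho+1/Q\le2\rho$. By the Cauchy–Schwarz inequality, the expected fraction served by the hidden cuts returned within $q$ calls is at most

$$H\sqrt{2\rho\cdot12K\rho q}\le5H\rho\sqrt{Kq}\le\tfrac18.$$

The last step uses $(H\rho)^{-2}\ge w^{(2-12\zeta)k}\ge N^{2-14\zeta}/w^2\ge1600N^{2-\eta}$, for large $C$. Also $(H\rho)^{-2}\le Q$, so the decoys serve a fraction at most $q/Q<\frac12$. With probability at least $3/4$, therefore, a miss remains available throughout the first $q$ calls. Conditionally on $N(g,\varepsilon)\le N$ this probability is at least $2/3$, and averaging gives the instance. ∎

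Take $\log N=(\log n)^2$. For large $n$, the condition of the theorem holds whenever $\log K=o(\log n/\log\log n)$, which includes every polylogarithmic $K$. Both $K$ and any polynomial in $n$ and $\Lambda$ are then $N^{o(1)}$. Throughout this range of losses, no exponent of $N$ smaller than 2 is possible.

## 5. Conclusions.

Upper and lower models can replace an inexact convex oracle, along any sequence of trial points, after a number of calls that is roughly quadratic in the size of the best models of that particular function. The price is a factor $O(\log n)$ in accuracy. For the lower model, neither the square nor, up to $\log\log n$, the logarithm can be improved. Achieving such a bound requires calling the oracle away from the trial points.

The comparison is with models that are accurate on all of $X$, so the bounds matter for long sequences of solves and for nonconvex master problems. A single convex minimization needs only $O(n\Lambda)$ calls. We make no claim of practical efficiency. Two questions are left open: whether the logarithmic loss is attainable in polynomial rather than quasi-polynomial time, and whether the lower bounds persist when $N^-$ and $N^+$ are both small.
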